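\documentclass[twoside,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\s}{{\bf s}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ER}{{\cal E}}
\newcommand{\FR}{{\cal F}}
\newcommand{\HR}{{\cal H}}
\newcommand{\IR}{{\cal I}}
\newcommand{\KR}{{\cal K}}
\newcommand{\MR}{{\cal M}}
\newcommand{\NR}{{\cal N}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Definition}[thm]{Definition}

\begin{document}
\title{Stochastic differential games with asymmetric information\\
when only the state is observed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum stochastic differential games with incomplete information on both sides in which the players observe only the state. This is the model proposed by Cardaliaguet and Rainer in \cite{sdgai} and given up in their erratum \cite{erratum}. We assume that what the trajectory reveals instantly about the actions does not depend on the position, and that the parts of the two players' drifts which are hidden by the noise are additive and orthogonal. We prove that the upper and lower values are then the unique viscosity solutions of two explicit second order equations in the state and the beliefs, and we deduce a sufficient condition for the existence of a value. Isaacs' condition is not sufficient: we give a uniformly elliptic game with separated dynamics which has no value.
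\end{abstract}

\section{Introduction.}

This paper deals with two-player, zero-sum stochastic differential games in which each player has private information on the cost. A pair of types $(i,j)$ is drawn with law $p\otimes q$. Player I, who minimizes, is told $i$, and Player II, who maximizes, is told $j$. They then control a diffusion and observe its trajectory. They see neither the Brownian motion nor the control of their opponent.

The information structure is that of Aumann and Maschler \cite{AM}. Cardaliaguet \cite{C07,C09} carried it over to differential games with observed controls, and showed that the value solves a Hamilton-Jacobi equation with convexity constraints in $p$ and $q$. Cardaliaguet and Rainer \cite{sdgai} introduced the stochastic game with observation of the state, and stated that under Isaacs' condition it has a value, given by an equation of the same kind. In \cite{erratum} they reported a gap in their proof that the value functions are Lipschitz continuous. They recovered the result for another game, in which the players observe the Brownian path and each other's control. Later works on this class of games, such as \cite{BQRX,GR,OB}, also keep the controls observable. Strategies based on the state alone are well understood under complete information \cite{S14,PTZ}. In economics, particular models have been solved in which one informed player hides behind a noise of uncontrolled volatility \cite{Kyle,FS,AS}. To our knowledge, it was not known whether the original statement of \cite{sdgai} is true, nor what the values of the original game are.

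We show that the statement is false: there is a uniformly elliptic game with separated dynamics and a terminal cost which has no value (Theorem \ref{thm:novalue}). The value functions can also be discontinuous (Proposition \ref{prop:disc}), so the gap found in \cite{erratum} cannot be filled. These examples do not affect the corrected result of \cite{erratum}.

Our main result, Theorem \ref{thm:main}, gives the equations which do hold. An action can show in the trajectory in two ways. The volatility, and the drift in the directions free of noise, are seen at once: we call them the \emph{signal}. The rest of the drift is only learned gradually. Our assumption (A) requires that the partition of the pairs of actions defined by the signal be independent of the position, and that the hidden drifts of the two players be additive and orthogonal. Under (A), the upper and lower values are the unique solutions of two equations with convexity constraints. The action sets are arbitrary compact metric spaces, both players are informed, and the volatility may be controlled and degenerate. Assumption (A) is a real restriction. It excludes, for instance, the scalar dynamics $dX=(u+v)dt+dB$, about which we prove nothing.

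The equations differ from that of \cite{sdgai} in two respects. First, the beliefs diffuse, so the Hamiltonians contain second derivatives in $p$ and $q$. Second, the two Hamiltonians do not range over the same actions. A player whose strategy is fixed first can be probed at a negligible cost by an opponent with a shorter delay. He can therefore conceal only those differences between his types which \emph{no} reply would expose. The player who replies need only conceal them against the action actually played. When the two Hamiltonians agree, the game has a value (Corollary \ref{cor:value}).

The proof uses neither dynamic programming nor any a priori regularity of the value functions. Following the idea of S\^{\i}rbu's asymptotic version \cite{S15} of Perron's method \cite{Ishii}, we enclose the values between piecewise quadratic barriers. We turn each barrier into a strategy which combines the splitting of \cite{AM} with a vector of promised costs, one for each type of the opponent. Such vectors go back to Blackwell \cite{Blackwell} and De Meyer \cite{DM}. Updating them by a stochastic integral is Sannikov's device \cite{San}, and our orthogonality condition is a form of his product structure.

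Section \ref{sec:game} describes the game. Section \ref{sec:eq} studies the equations, and Section \ref{sec:val} identifies their solutions with the value functions. The counterexamples are in Section \ref{sec:ex}.

\section{The game and its signal.}\label{sec:game}

Fix $T>0$, two compact metric spaces $U,V$ and two integers $I,J\geq1$. We write $\Delta(I)$ for the simplex of $\R^I$, $e_i$ for its vertices, and $\Delta(U)$ for the probabilities on $U$ with the weak topology. A function evaluated at a measure stands for its integral. We call a map \emph{regular} if it is bounded, continuous, and Lipschitz continuous in $x\in\R^N$ uniformly in its other variables.

The state follows
\begin{equation}\label{dyn}
dX_t=b(X_t,u_t,v_t)dt+\sigma(X_t,u_t,v_t)dB_t,\quad t\in[t_0,T],\qquad X_{t_0}=x\in\R^N,
\end{equation}
where $B$ is a $d$-dimensional Brownian motion. The coefficients $b,\sigma$, the running costs $\ell_{ij}(x,u,v)$ and the terminal costs $g_{ij}(x)$ are regular. We set $a=\sigma\sigma^*$. The strategies are those of \cite{sdgai}.

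\begin{Definition}\label{def:strat}
A pure strategy for Player I is a Borel map $\alpha:[t_0,T]\times{\cal C}([t_0,T],\R^N)\to U$ with a delay $\delta>0$: whenever two paths $f,f'$ agree up to a time $t$, the controls $\alpha(\cdot,f)$ and $\alpha(\cdot,f')$ agree up to time $(t+\delta)\wedge T$. A strategy $\hat\alpha$ assigns to each type $i$ a lottery over finitely many pure strategies. The pure strategies $\beta$ and the strategies $\hat\beta$ of Player II are defined in the same way.
\end{Definition}

For $u_t=\alpha(t,X)$ and $v_t=\beta(t,X)$, equation \eqref{dyn} can be solved on successive intervals of length $\delta$. It has a pathwise unique strong solution, which is therefore unique in law. The types, the lotteries and $B$ are independent. We denote by $(\FR_t)$ the completed filtration of $B$, enlarged at time $t_0$ by the types and by all the random draws of the players. For $z=(x,p,q)$, the upper and lower values are
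\[
V^+(t_0,z)=\inf_{\hat\alpha}\sup_{\hat\beta}{\cal J}(\hat\alpha,\hat\beta),\qquad
V^-(t_0,z)=\sup_{\hat\beta}\inf_{\hat\alpha}{\cal J}(\hat\alpha,\hat\beta),
\]
where $(i,j)$ has law $p\otimes q$ and
\[
{\cal J}(\hat\alpha,\hat\beta)=\E\Big[\int_{t_0}^T\ell_{ij}(X_t,u_t,v_t)dt+g_{ij}(X_T)\Big].
\]
We set $g(z)=\sum_{i,j}p_iq_jg_{ij}(x)$ and work on $Q=(0,T]\times\R^N\times\Delta(I)\times\Delta(J)$. Nothing is lost by leaving out $t=0$, since the values depend on time only through $T-t$.

Until the end of Section \ref{sec:val} we make the following assumption.

\medskip
\noindent{\bf Assumption (A).} {\it There are a compact metric space $S$, a continuous surjection $\s:U\times V\to S$, and regular maps $\sigma(x,s)$, $b_0(x,s)$, $\theta^1(x,s,u)$, $\theta^2(x,s,v)$ with the following properties.
\begin{itemize}
\item[(A1)] If $s=\s(u,v)$, then $\sigma(x,u,v)=\sigma(x,s)$ and
\[ b(x,u,v)=b_0(x,s)+a(x,s)\big(\theta^1(x,s,u)+\theta^2(x,s,v)\big).\]
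\item[(A2)] For each $x$, the map $s\mapsto(a(x,s),\Pi b_0(x,s))$ is one-to-one, where $\Pi$ is the orthogonal projection onto $\bigcap_{x,s}\ker\sigma^*(x,s)$.
\item[(A3)] If $s=\s(u,v)$, then $\langle a(x,s)\theta^1(x,s,u),\theta^2(x,s,v)\rangle=0$.
\end{itemize}}

We call $\s(u,v)$ the signal. To see the scope of (A), suppose that $\sigma$ is symmetric and nonnegative, and that the level sets of $(u,v)\mapsto(a,\Pi b)(x,u,v)$ do not depend on $x$. Take $\s=(a,\Pi b)(0,\cdot,\cdot)$. Then (A) holds in each of the following cases.
\begin{itemize}
\item[(E1)] The game is deterministic, or the drift is not controlled. Take $b_0=b$ and $\theta^1=\theta^2=0$.
\item[(E2)] The matrix $a$ is uniformly elliptic and only one player acts on the drift, while both may act on the volatility. Take $b_0=0$, and let $\theta^1,\theta^2$ be $a^{-1}b$ for that player and $0$ for the other.
\item[(E3)] Each player steers his own uniformly elliptic diffusion: $X=(X^1,X^2)$ and
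\[ dX^1=b^1(X,u)dt+\sigma^1(X,u)dB^1,\qquad dX^2=b^2(X,v)dt+\sigma^2(X,v)dB^2.\]
Take $b_0=0$, $\theta^1=a^{-1}(b^1,0)$ and $\theta^2=a^{-1}(0,b^2)$.
\end{itemize}

The next two lemmas say what a player can compute from the trajectory.

\begin{Lemma}\label{lem:read}
There is a Borel map $\hat s(t,f)\in S$, depending only on the path $f$ up to time $t$, such that for all progressively measurable controls, a.s., $\hat s(t,X)=\s(u_t,v_t)$ for almost all $t$.
\end{Lemma}

\begin{proof}
Sum the matrices $\Delta X\Delta X^*$ over the dyadic intervals of order $n$ contained in $[t_0,t]$. The coefficients being bounded, the supremum in $t$ of the distance from this sum to $\int_{t_0}^ta\,dr$ is $O(2^{-n/2})$ in $L^2$, apart from the last incomplete interval, which is negligible. So the sums converge a.s. Moreover $\Pi X_t=\Pi x+\int_{t_0}^t\Pi b_0\,dr$. By taking left derivatives we recover $(a,\Pi b_0)(X_t,\s(u_t,v_t))$ for almost all $t$. Finally, by (A2), the map $(x,s)\mapsto(x,a(x,s),\Pi b_0(x,s))$ is a continuous injection of a $\sigma$-compact space, so it has a Borel left inverse.
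\end{proof}

From now on we write $s_t=\hat s(t,X)$. We also need stochastic integrals as functions of the trajectory, a need met in \cite{erratum} by the construction of Nutz \cite{Nutz}. Because of the delay, a Borel-Cantelli argument in the style of \cite{Kar} is enough here.

\begin{Lemma}\label{lem:int}
Let $t_1<t_2$. To each bounded Borel map $\psi:[t_1,t_2]\times\R^N\to\R^N$ and each continuous path $f$ one can assign a number $\IR(\psi,f)$ with the following properties.
\begin{itemize}
\item[(i)] If $\psi$ is jointly Borel in an additional parameter, then $\IR(\psi,f)$ is Borel in this parameter and $f$.
\item[(ii)] Let $X$ solve \eqref{dyn} and let $\psi$ be random, uniformly bounded and uniformly Lipschitz in $x$. Suppose that for some $\delta>0$, after a change on a $dt\otimes dP$-null set, the restriction of $\psi$ to $[t_1,r+\delta]$ is $\FR_r$-measurable for all $r\geq t_1$. Then $\IR(\psi,X)=\int_{t_1}^{t_2}\langle\psi(t,X_t),dX_t\rangle$ a.s.
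\end{itemize}
\end{Lemma}

\begin{proof}
Fix a sequence of step functions which is dense in $L^2([t_1,t_2],\R^N)$. Cut $[t_1,t_2]$ into $2^n$ equal intervals. On each of them, say $[r,r']$, let $h_n$ be the first term of the sequence such that $\int_r^{r'}|h_n(t)-\psi(t,f(r))|^2dt\leq4^{-n}$. The integral $\int\langle h_n,df\rangle$ is a finite sum. Let $\IR(\psi,f)$ be its limit if it converges, and $0$ otherwise. Then (i) follows from Fubini's theorem.

In case (ii), for $n$ large, the restriction of $h_n$ to $[r,r']$ is $\FR_r$-measurable. The sum is thus an It\^o integral, and $\E\int|h_n(t)-\psi(t,X_t)|^2dt\leq C2^{-n}$. The Borel-Cantelli lemma concludes.
\end{proof}

\section{Two equations in the state and the beliefs.}\label{sec:eq}

A \emph{profile} for Player I is an element $\mu=(\mu_i)$ of $\Delta(U)^I$. Its support is the union of the supports of the $\mu_i$. Profiles $\nu\in\Delta(V)^J$ for Player II are defined likewise. We say that $\mu$ and $\nu$ are \emph{compatible}, and write $\mu\asymp\nu$, if $\s$ is constant on the product of their supports. This constant is the signal of the pair. The compatible pairs form a compact set, on which the signal is continuous.

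Two actions $u,u'$ are \emph{equivalent} if $\s(u,\cdot)=\s(u',\cdot)$, and two actions $v,v'$ are equivalent if $\s(\cdot,v)=\s(\cdot,v')$. We denote by $\MR$ (resp. $\NR$) the set of profiles of Player I (resp. II) whose support consists of equivalent actions.

Let $z=(x,p,q)$, and let $\mu\asymp\nu$ have signal $s$. Set $a=a(x,s)$, $\theta^1_i=\theta^1(x,s,\mu_i)$ and $\theta^2_j=\theta^2(x,s,\nu_j)$. Define a linear map $\Gamma:\R^N\to\R^{N+I+J}$ by
\[
\Gamma h=\Big(h,\ \sum_ip_i\langle\theta^1_i,h\rangle(e_i-p),\ \sum_jq_j\langle\theta^2_j,h\rangle(e_j-q)\Big).
\]
It describes how the state and the two beliefs respond to an unexpected move $h$ of the state. For $\xi\in\R^N$ and a symmetric matrix $A$ of size $N+I+J$, set
\[
F(z,\xi,A;\mu,\nu)=\sum_{i,j}p_iq_j\big[\ell_{ij}(x,\mu_i,\nu_j)+\langle b(x,\mu_i,\nu_j),\xi\rangle\big]+\frac12\tr(\Gamma a\Gamma^*A).
\]
Our Hamiltonians are
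\begin{equation}\label{ham}
H^+(z,\xi,A)=\inf_{\mu\in\MR}\ \max_{\nu:\,\mu\asymp\nu}F,\qquad
H^-(z,\xi,A)=\sup_{\nu\in\NR}\ \min_{\mu:\,\mu\asymp\nu}F.
\end{equation}
The averaged cost, the averaged drift and the matrix $\Gamma\sigma$ are bounded and Lipschitz in $z$, uniformly in $(\mu,\nu)$. In particular $H^\pm$ are continuous. They are nondecreasing in $A$.

In the rest of this section $H$ is either $H^+$ or $H^-$. We consider the problem
\begin{equation}\label{hji}
\left\{\begin{array}{l}
\partial_tw+H(z,D_xw,D^2_zw)=0,\quad\mbox{under the constraints } D^2_pw\geq0\geq D^2_qw,\\[1mm]
w(T,\cdot)=g.
\end{array}\right.
\end{equation}
As in \cite{C09}, the constraints act as obstacles. Let $T_p$ be the space of vectors of $\R^I$ with zero sum which vanish outside the support of $p$, and define $T_q$ likewise. The \emph{face} of $z$ is the set of $(x',p',q')$ such that $p',q'$ have the same supports as $p,q$. The range of $\Gamma$ lies in $\R^N\times T_p\times T_q$, so $H$ depends only on the restriction of $A$ to that space.

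\begin{Definition}\label{def:visc}
A bounded upper semicontinuous $w:Q\to\R$ is a subsolution of \eqref{hji} if $w(T,\cdot)\leq g$ and if, whenever $\phi$ is smooth and $w-\phi$ has a local maximum at $(t,z)$, $t<T$, relative to the face of $z$, we have at this point
\[
D_p^2\phi\geq0\mbox{ on }T_p,\qquad\mbox{and}\qquad
\partial_t\phi+H(z,D_x\phi,D_z^2\phi)\geq0\ \mbox{ if } D_q^2\phi<0\mbox{ on }T_q.
\]
A bounded lower semicontinuous $w$ is a supersolution if $w(T,\cdot)\geq g$ and if, at each local minimum of the same kind,
\[
D_q^2\phi\leq0\mbox{ on }T_q,\qquad\mbox{and}\qquad
\partial_t\phi+H(z,D_x\phi,D_z^2\phi)\leq0\ \mbox{ if } D_p^2\phi>0\mbox{ on }T_p.
\]
A solution is a function which is both. Strict inequalities mean definiteness, and they are considered true on the space $\{0\}$.
\end{Definition}

\begin{prop}\label{prop:comp}
If $w_1$ is a subsolution and $w_2$ a supersolution of \eqref{hji}, then $w_1\leq w_2$.
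\end{prop}

\begin{proof}
Suppose not. Among the products of a closed face of $\Delta(I)$ and a closed face of $\Delta(J)$, choose a minimal one over which $w_1-w_2$ takes a positive value, and restrict $(p,q)$ to it. Then $w_1\leq w_2$ over its relative boundary. Set
\[
\tilde w_1=w_1+\epsilon(|p|^2+|q|^2-2)-\frac\epsilon t-\epsilon'\sqrt{1+|x|^2}\ \leq w_1.
\]
For $\epsilon,\epsilon'>0$ small, $\tilde w_1-w_2$ has a positive maximum. Every maximum point has $t<T$ and lies in the relative interior. Now maximize
\[
\tilde w_1(t,z)-w_2(t',z')-\frac k2\big(|t-t'|^2+|z-z'|^2\big).
\]
As $k\to\infty$, the penalty tends to $0$ and the maximum points approach those of $\tilde w_1-w_2$. They are therefore interior for $k$ large.

The theorem on sums \cite[Theorem 3.2]{CIL} provides a limiting superjet of $\tilde w_1$ at $(t,z)$ and a limiting subjet of $w_2$ at $(t',z')$. They have the same time derivative $\lambda$ and the same $x$-gradient $\xi=k(x-x')$, and their Hessians $A_1,A_2$ in $z$ satisfy
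\begin{equation}\label{sums}
\langle A_1h,h\rangle-\langle A_2h',h'\rangle\leq3k|h-h'|^2
\end{equation}
for all tangent vectors $h,h'$. In particular $A_1\leq A_2$.

The conditions in Definition \ref{def:visc} are closed, so they hold for limiting jets. The constraints give $(A_1)_{pp}\geq2\epsilon$ and $(A_2)_{qq}\leq0$. Hence $(A_2)_{pp}>0$ and $(A_1)_{qq}-2\epsilon<0$, and both inequalities involving $H$ apply. Since $H$ is nondecreasing in $A$, they yield
\[
\lambda-\frac\epsilon{t^2}+H(z,\xi,A_1)+C\epsilon'\ \geq\ 0\ \geq\ \lambda+H(z',\xi,A_2).
\]
Applying \eqref{sums} to the columns of $\Gamma\sigma$ at $z$ and at $z'$, we get
\[
H(z,\xi,A_1)-H(z',\xi,A_2)\leq C\big(|z-z'|+k|z-z'|^2\big).
\]
Letting $k\to\infty$ gives $\epsilon/T^2\leq C\epsilon'$, which is false for $\epsilon'$ small.
\end{proof}

We now introduce the functions from which strategies will be built. A \emph{patch} is a pair $(\varphi,O)$. Here $O$ is a relatively open subset of $Q$ with compact closure in $Q$, and $\varphi$ is the sum of a polynomial in $t$ and a polynomial in $z$, both of degree at most two. We require one of the following properties:
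\begin{itemize}
\item[(a)] at each point of $O$, $D_p^2\varphi$ takes a negative value on $T_p$;
\item[(b)] $D_q^2\varphi<0$ on $\{\zeta\in\R^J:\sum_j\zeta_j=0\}$, and $\partial_t\varphi+H(z,D_x\varphi,D_z^2\varphi)\leq0$ in $O$.
\end{itemize}
We also count as a patch of type (b) the pair $(\varphi_0,Q)$, where
\[
\varphi_0=(1+\|\ell\|_\infty+\|g\|_\infty)(1+T-t)-|q|^2.
\]
For this patch $\partial_t\varphi_0+F\leq0$ for \emph{every} compatible pair.

\begin{Definition}
A barrier for $H$ is a function $w(t,z)=\min\{\varphi_k(t,z):(t,z)\in O_k\}$, defined by finitely many patches including $(\varphi_0,Q)$, such that $w(T,\cdot)\geq g$ and $\varphi_k>w$ on the boundary $\partial O_k$ of $O_k$ in $Q$, for each $k$.
\end{Definition}

The function $\varphi_0$ is a barrier, and so is the minimum of two barriers. A barrier is unchanged if the $O_k$ are replaced by their closures, so it is continuous. For $k\neq0$, the set $\{\varphi_k=w\}\cap O_k$ is compact. Hence there is $\rho>0$ such that, if $\varphi_k=w$ at a point of $O_k$, then
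\begin{equation}\label{rho}
w\leq\varphi_k\quad\mbox{within distance $2\rho$ of this point.}
\end{equation}
In particular $w$ is Lipschitz continuous.

\begin{prop}\label{prop:perron}
Let $W$ be the infimum of all barriers for $H$. If $W$ is bounded from below, it is a subsolution of \eqref{hji}.
\end{prop}

\begin{proof}
The function $W$ is upper semicontinuous and bounded. We start with a remark. Let $(\varphi,O)$ be a patch with $\varphi>W$ on $\partial O$ and $\varphi\geq g$ on $O\cap\{t=T\}$. Then $W\leq\varphi$ in $O$. Indeed, by compactness, some barrier is smaller than $\varphi$ on $\partial O$, and adding the patch to it gives a new barrier.

For the terminal condition, fix $x_0$ and $\epsilon>0$. Take $O=\{t>T/2,\ |x-x_0|<1\}$ and
\[
\varphi=g(x_0,p,q)+\epsilon(2-|q|^2)+C_1|x-x_0|^2+C_2(T-t).
\]
If $C_1$ and then $C_2$ are large, this is a patch of type (b) to which the remark applies. Thus $W(T,x_0,\cdot)\leq g(x_0,\cdot)+2\epsilon$.

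Suppose next that the condition of Definition \ref{def:visc} fails for some $\phi$ at a point $(\bar t,\bar z)$, where $W=\phi$. Let $\varphi$ be the Taylor polynomial of $\phi(\bar t,\cdot)$ of order two at $\bar z$, plus
\[
\partial_t\phi(\bar t,\bar z)(t-\bar t)+C_1(t-\bar t)^2+\epsilon|z-\bar z|^2.
\]
For $\epsilon$ small and $C_1$ large, the condition still fails for $\varphi$, and the local maximum of $W-\varphi$ on the face is strict.

If $D_p^2\varphi$ takes a negative value on $T_{\bar p}$, then (a) holds near $(\bar t,\bar z)$, because $T_p\supset T_{\bar p}$ for $p$ close to $\bar p$. Otherwise $D_q^2\varphi<0$ on $T_{\bar q}$ and $\partial_t\varphi+H<0$ at $(\bar t,\bar z)$. In that case we subtract $C_2\sum_{j:\bar q_j=0}q_j^2$ from $\varphi$. This changes neither $\varphi$ on the face nor $H$ at $(\bar t,\bar z)$, and for $C_2$ large (b) holds near this point.

In both cases $(\varphi,O)$ is a patch, where $O\subset\{t<T\}$ is a small ball of $Q$ around $(\bar t,\bar z)$. Let $\pi(z)=\sum_{i:\bar p_i=0}p_i+\sum_{j:\bar q_j=0}q_j$. We have $\varphi>W$ on $\partial O\cap\{\pi=0\}$. By compactness and upper semicontinuity, $\varphi+C_3\pi-\epsilon'>W$ on all of $\partial O$ for suitable $C_3,\epsilon'>0$. Adding an affine function of $(p,q)$ affects neither (a) nor (b). The remark gives $W(\bar t,\bar z)\leq\varphi(\bar t,\bar z)-\epsilon'$, a contradiction.
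\end{proof}

\section{Characterization of the value functions.}\label{sec:val}

We shall use the following selection theorem \cite[Proposition 7.33]{BS}. Let $D$ be a closed subset of the product of a metric space and a compact metric space, and let a continuous function on $D$ be given. Then a maximizer over each nonempty section of $D$ can be chosen as a Borel function of the first variable.

Fix a barrier $w$ and let $\bar w$ be its convex hull with respect to $p$. Since $g$ is linear in $p$, we have $\bar w(T,\cdot)\geq g$. A \emph{contact} is a triple $(\varphi,t,z)$, where $(\varphi,O)$ is a patch of $w$ of type (b), $(t,z)\in O$ and $\varphi(t,z)=\bar w(t,z)$. To a contact we attach the vector $Y\in\R^J$ which represents the tangent plane of $\varphi$ in $q$:
\[
Y_j=\varphi(t,z)+\langle D_q\varphi(t,z),e_j-q\rangle.
\]
For $y\in\R^J$, we also set
\[
\Phi(t,x,p,y)=\max_{q\in\Delta(J)}\big\{\bar w(t,x,p,q)-\langle q,y\rangle\big\}.
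\]

\begin{Lemma}\label{lem:split}
The function $\bar w$ is Lipschitz continuous and concave in $q$. For every $(t,x,p,y)$ there are weights $\lambda\in\Delta(I+J)$ and contacts $(\varphi^m,t,x,p^m,q^m)$, $m=1,\dots,I+J$, with vectors $Y^m$, such that
\begin{equation}\label{split}
\sum_m\lambda_mp^m=p,\qquad\sum_m\lambda_mY^m_j\leq y_j+\Phi(t,x,p,y)\quad\mbox{for all }j.
\end{equation}
They can be chosen as Borel functions of $(t,x,p,y)$.
\end{Lemma}

\begin{proof}
Extend $w$ to $\{p\geq0,\ \sum_ip_i\leq1\}$ by positive homogeneity in $p$. The extension is Lipschitz continuous. Now $\bar w(t,x,p,q)$ is the minimum of $\sum_mw(t,x,(p_i\kappa_{im})_i,q)$ over the stochastic matrices $\kappa$ of size $I\times(I+1)$. So $\bar w$ is Lipschitz continuous, and the contacts form a closed set.

Fix $(t,x,p,q)$ and an optimal decomposition $p=\sum\lambda_mp^m$ with positive weights. We have $w=\bar w$ at each $(t,x,p^m,q)$. A patch $\varphi^m$ which equals $w$ there cannot be of type (a), since splitting $p^m$ along a negative direction would then give $\bar w<w$. So we obtain contacts, and
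\begin{equation}\label{touch}
\Big\langle q,\sum_m\lambda_mY^m\Big\rangle=\bar w(t,x,p,q).
\end{equation}
Near $q$, the strictly concave function $\sum\lambda_m\varphi^m(t,x,p^m,\cdot)$ touches $\bar w(t,x,p,\cdot)$ from above. Hence, on a segment of $\Delta(J)$, the difference between $\bar w(t,x,p,\cdot)$ and an affine function has no interior local minimum. This proves concavity.

Consider the convex hull of the pairs $(p',Y)$ coming from the contacts above $(t,x)$. It is compact, and by Carath\'eodory's theorem each of its points is a combination of $I+J$ such pairs. Let $G$ be its section at $p'=p$. By the minimax theorem and \eqref{touch},
\[
\min_{Y\in G}\max_j(Y_j-y_j)=\max_q\min_{Y\in G}\langle q,Y-y\rangle\leq\Phi(t,x,p,y).
\]
This gives \eqref{split}. All the conditions are closed, so the selection theorem applies.
\end{proof}

The next lemma contains the algebra needed to update the promised costs. Given $(z,\xi,A)$ and a compatible pair $(\mu,\nu)$ with signal $s$, set $d_j=(0,0,e_j-q)\in\R^{N+I+J}$ and
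\begin{equation}\label{Z}
\Gamma^qh=\sum_jq_j\langle\theta^2_j,h\rangle d_j,\qquad Z_j=\xi+\Gamma^*Ad_j,
\end{equation}
\[
\gamma_j(v)=\sum_ip_i\big[\ell_{ij}(x,\mu_i,v)+\langle Z_j,b(x,\mu_i,v)\rangle\big].
\]
Let $V(\mu,s)$ be the set of $v$ such that $\s(\cdot,v)=s$ on the support of $\mu$. Whatever the matrix $\Gamma$, we have
\begin{equation}\label{Zsum}
\sum_jq_jZ_j=\xi,\qquad\sum_j\zeta_jZ_j=\Gamma^*A(0,0,\zeta)\quad\mbox{if }\sum_j\zeta_j=0.
\end{equation}

\begin{Lemma}\label{lem:alg}
We have
\begin{equation}\label{Fdual}
F(z,\xi,A;\mu,\nu)=\sum_jq_j\gamma_j(\nu_j)+\frac12\tr(\Gamma a\Gamma^*A)-\tr(\Gamma^qa\Gamma^*A).
\end{equation}
If $\nu$ maximizes $F$ among the profiles carried by $V(\mu,s)$, then $q_j\gamma_j(\nu_j)=q_j\max_{V(\mu,s)}\gamma_j$ for all $j$.
\end{Lemma}

\begin{proof}
By (A1), $\sum_ip_ib(x,\mu_i,\nu_j)$ is the sum of $a\theta^2_j$ and of a vector which does not depend on $j$. Since $\sum_jq_jd_j=0$, the sum $\sum_jq_j\gamma_j(\nu_j)$ exceeds the first sum in the definition of $F$ by
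\[
\sum_jq_j\langle\Gamma^*Ad_j,a\theta^2_j\rangle=\tr(\Gamma^qa\Gamma^*A).
\]
This is \eqref{Fdual}. Next, move $\nu_j$ towards the Dirac mass at $v\in V(\mu,s)$, and set $\theta'=\theta^2(x,s,v)-\theta^2_j$. The derivative of $\Gamma$ is $q_jd_j\theta'^*$, so that of $\frac12\tr(\Gamma a\Gamma^*A)$ is $q_j\langle\Gamma^*Ad_j,a\theta'\rangle$. The derivative of $F$ is therefore $q_j(\gamma_j(v)-\gamma_j(\nu_j))$, and it is nonpositive at a maximum.
\end{proof}

We come to the main step.

\begin{prop}\label{prop:verif}
If $w$ is a barrier for $H^+$, then $V^+\leq w$. If $w$ is a barrier for $H^-$, then $V^-\leq w$.
\end{prop}

\begin{proof}
Fix $(t_0,x_0,p_0,q_0)$ with $t_0<T$, and $\epsilon>0$. In the \emph{upper case} we build one strategy of Player I which is good against every $\hat\beta$. In the \emph{lower case} we fix $\hat\beta$ and build a reply. We write $\E^j$ for the expectation when $i$ has law $p_0$ and Player II uses the lottery of type $j$. Constants $C$ depend only on the data, on $w$ and on $\epsilon$.

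\medskip
\noindent{\it Step 1: actions at a contact.}
At a contact, $F$ is always evaluated at $(z,D_x\varphi,D_z^2\varphi)$. We identify a family $(u^{il})\in U^{I\times L}$ with the profile $\mu_i=\frac1L\sum_{l=1}^L\delta_{u^{il}}$, which we call an $L$-profile. There is an integer $L$ such that, at every contact:
\begin{itemize}
\item in the upper case, some $L$-profile $\mu\in\MR$ satisfies $\partial_t\varphi+F(\mu,\nu)\leq\epsilon$ for all $\nu$ compatible with it;
\item in the lower case, for each $\nu\in\NR$, some $L$-profile $\mu\asymp\nu$ satisfies $\partial_t\varphi+F(\mu,\nu)\leq\epsilon$.
\end{itemize}
For the patch $\varphi_0$, a single action used by all types will do. The other contacts form a compact set, so $F$ is uniformly continuous in the contact and the compatible pair. Every probability on $U$ is close to an average of $L$ Dirac masses at points of its support, with $L$ independent of the probability. This replacement preserves compatibility and the signal. For $\mu\in\MR$ it also leaves the set of compatible $\nu$ unchanged. The claim thus follows from (b), even with $\epsilon/2$ in place of $\epsilon$.

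The choices can be made Borel. In the upper case finitely many $L$-profiles suffice, by compactness. In the lower case we use the selection theorem.

\medskip
\noindent{\it Step 2: the form of the strategy.}
Cut $[t_0,T]$ into periods $P_n=[t_n,t_{n+1})$ of small length $\tau$. On an \emph{exceptional} set of times $\ER$, which contains every interval $[t_n,t_n+\tau^2)$, all types play a common control $u^*$. Both $\ER$ and $u^*$ are specified in Step 3. They are functions of the trajectory, with delay at least $\tau$.

Player I keeps track of $p_n\in\Delta(I)$ and $y_n\in\R^J$, and we write $\Phi_n=\Phi(t_n,X_{t_n},p_n,y_n)$. He starts from the prior $p_0$ and from a vector $y_0$ such that
\begin{equation}\label{start}
\langle q_0,y_0\rangle=\bar w(t_0,x_0,p_0,q_0),\qquad\Phi_0=0.
\end{equation}
Such a vector exists because $\bar w$ is Lipschitz continuous and concave in $q$.

At time $t_n$ he applies Lemma \ref{lem:split} to $(t_n,X_{t_n},p_n,y_n)$. If his type is $i$, he draws a label $m_n=m$ with probability $\lambda_mp^m_i/p_{n,i}$ (arbitrarily if $p_{n,i}=0$). Independently, he draws $l$ uniformly in $\{1,\dots,L\}$. The \emph{history} $\HR_n$ consists of the trajectory up to $t_n$ and of the labels $m_0,\dots,m_n$. During the period we use the notation
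\[
\varphi=\varphi^m,\quad z=(x,p,q)=(X_{t_n},p^m,q^m),\quad Y=Y^m,\quad\xi=D_x\varphi(t_n,z),\quad A=D^2_z\varphi.
\]

He then plays $u_t=u^{il}_t$ on $P_n$. The family $(u^{il}_t)$ is a Borel function of $(t,\HR_n)$, equal to $u^*_t$ on $\ER$. For $t\notin\ER$ let $\mu(t)$ be the corresponding $L$-profile. Step 3 defines this family, together with a profile $\nu(t)$ and a bounded vector $c(t)\in\R^J$ which are Borel functions of $(t,\HR_n,s_t)$. Let $\Gamma_t$, $\Gamma^q_t$, $Z_j(t)$ and $\gamma_j(t,\cdot)$ be the objects associated with $(z,\xi,A)$ and $(\mu(t),\nu(t))$. For $t\in\ER$ we set $\Gamma_th=(h,0,0)$, $\Gamma^q_t=0$, $c(t)=0$ and $Z_j(t)=\xi+\Gamma_t^*Ad_j$.

At the end of the period, with $\theta^{il}_t=\theta^1(X_t,s_t,u^{il}_t)$, he computes
\[
\Lambda^{il}=\exp\Big(\int_{P_n}\langle\theta^{il}_t,dX_t-b_0(X_t,s_t)dt\rangle-\frac12\int_{P_n}\langle a(X_t,s_t)\theta^{il}_t,\theta^{il}_t\rangle dt\Big),
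\]
\begin{equation}\label{update}
p_{n+1,i}=\frac{p_i\sum_l\Lambda^{il}}{\sum_{i',l}p_{i'}\Lambda^{i'l}},\qquad
y_{n+1,j}=Y_j+\int_{P_n}\langle Z_j(t),dX_t\rangle-\int_{P_n}c_j(t)dt.
\end{equation}
The signal is read by Lemma \ref{lem:read}. The stochastic integrals are those of Lemma \ref{lem:int}, which applies because $\s(u_t,v_t)$ has a delay. Any object left undefined, which will only happen on negligible sets, receives a fixed value. For given $i$ and given random draws, we obtain a pure strategy with delay $\tau^2$. For the moment the labels are drawn by means of uniform variables on $[0,1]$. Step 6 makes the lottery finite.

\medskip
\noindent{\it Step 3: the two cases.}
We shall obtain $|\ER|=O(\tau)$, with a deterministic bound, and the following properties.
\begin{itemize}
\item[(P1)] Given the pure strategy of Player II, for almost every history and every continuation of the trajectory, $\s(u^{il}_t,v_t)$ does not depend on $(i,l)$ on $P_n$.
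\item[(P2)] A.s., for almost all $t\in P_n\setminus\ER$, the pair $(\mu(t),\nu(t))$ is compatible with signal $s_t$, and
\[
\partial_t\varphi(t_n,z)+F(\mu(t),\nu(t))\leq\epsilon,\qquad\langle q,c(t)\rangle=\sum_jq_j\gamma_j(t,\nu_j(t)).
\]
\item[(P3)] For each $j$, $\ \E^j\int_{P_n\setminus\ER}\big(\gamma_j(t,v_t)-c_j(t)\big)dt\leq0$.
\end{itemize}

\emph{Upper case.} Let $\ER=\bigcup_n[t_n,t_n+\tau^2)$ and let $u^*$ be constant. Off $\ER$, Player I uses the $L$-profile $\mu\in\MR$ of Step 1. Let $\nu(t)$ be a Borel selection of a maximizer of $F(\mu,\cdot)$ among the profiles carried by $V(\mu,s_t)$, and set
\[
c_j(t)=\max_{v\in V(\mu,s_t)}\gamma_j(t,v).
\]
Property (P1) holds because $\mu\in\MR$, (P2) by Step 1 and Lemma \ref{lem:alg}, and (P3) because $v_t\in V(\mu,s_t)$. The construction does not involve $\hat\beta$.

\emph{Lower case.} Let $\beta^1,\dots,\beta^K$ be the pure strategies which occur in $\hat\beta$, and take $\tau$ smaller than their delays. The controls $v^k_t=\beta^k(t,X)$ on $P_n$ are then known at time $t_n$. Player I probes in order to tell them apart. Go through the pairs $k<k'$ in a fixed order. Let $D_{kk'}$ be the set of times at which $v^k_t$ and $v^{k'}_t$ are not equivalent and which have not been reserved for an earlier pair. Reserve for the present pair the set
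\[
\ER_{kk'}=\big\{t\in D_{kk'}:\ |D_{kk'}\cap[t_0,t]|<2\tau\big\}.
\]
On $\ER_{kk'}$, let $u^*_t$ be the first point $u$ of a fixed dense sequence in $U$ such that $\s(u,v^k_t)\neq\s(u,v^{k'}_t)$. Elsewhere let $u^*$ be constant. Let $\ER$ be the union of the $\ER_{kk'}$ and of the intervals $[t_n,t_n+\tau^2)$. Then $|\ER|\leq(K^2+T)\tau$. Set
\[
\KR_n=\big\{k:\ \s(u^*_t,v^k_t)=s_t\mbox{ for almost all }t\in\ER\cap[t_0,t_n]\big\}.
\]
A.s., this set contains the index of the pure strategy actually used.

For $t\in P_n\setminus\ER$, the actions $v^k_t$, $k\in\KR_n$, are all equivalent. Indeed, if $v^k_t$ and $v^{k'}_t$ are not equivalent, then $t\in D_{kk'}\setminus\ER_{kk'}$. Hence $|\ER_{kk'}\cap[t_0,t]|=2\tau$ and $|\ER_{kk'}\cap[t_0,t_n]|\geq\tau$, so that $k$ and $k'$ cannot both belong to $\KR_n$.

For each $j$, let $\varpi_j$ be a Borel version of the conditional law of the index $k$ given $\HR_n$, under $\E^j$. It depends only on the part of the strategy already constructed. After changing it on a set of histories which is negligible for type $j$, we may assume that it is carried by $\KR_n$ whenever this set is nonempty. For $t\in P_n\setminus\ER$ put
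\[
\nu_j(t)=\sum_k\varpi_j(k)\delta_{v^k_t}.
\]
Then $\nu(t)\in\NR$. Let $\mu(t)$ be the reply to $\nu(t)$ given by Step 1, and $c_j(t)=\gamma_j(t,\nu_j(t))$. The actual action $v_t$ is determined at time $t_n$ and is equivalent to those in the support of $\nu(t)$. This gives (P1) and (P2). Finally $\ER\cap P_n$ and $\gamma_j(t,\cdot)$ are functions of the history, so $\E^j[\gamma_j(t,v_t)\,|\,\HR_n]=c_j(t)$ for $t\notin\ER$. This gives (P3).

\medskip
\noindent{\it Step 4: $p_n$ is the posterior.}
In this step and the next, we fix a pure strategy $\beta$ of Player II (one of the $\beta^k$ in the lower case). We claim that $p_n$ is the conditional law of $i$ given the trajectory up to $t_n$ and $m_0,\dots,m_{n-1}$.

Assume this for some $n$. Then $m_n$ has conditional law $\lambda$, and given $\HR_n$ the pair $(i,l)$ has probability $p_i/L$. Condition on $\HR_n$. By (P1) and (A1), given $(i,l)$, the state solves on $P_n$
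\[
dX_t=\big[b_0(X_t,s_t)+a(X_t,s_t)\big(\theta^{il}_t+\theta^2(X_t,s_t,v_t)\big)\big]dt+\sigma(X_t,s_t)dB_t,
\]
where $v_t=\beta(t,X)$ and $s_t=\s(u^{11}_t,v_t)$. These two functionals of the trajectory do not depend on $(i,l)$. By Girsanov's theorem and uniqueness in law, the law of $X$ has a density with respect to the law obtained by deleting $\theta^{il}$. The only term of this density which contains $\theta^2$ is $\int\langle a\theta^{il},\theta^2\rangle dt$, and it vanishes by (A3). The density is therefore $\Lambda^{il}$. By Bayes' formula, given $\HR_n$ and the trajectory up to $t_{n+1}$, the law of $(i,l)$ is proportional to $p_i\Lambda^{il}$. This proves the claim.

\medskip
\noindent{\it Step 5: estimates over one period.}
Let $\E_n$ be the conditional expectation given $\HR_n$. In this step $O(\tau^\kappa)$ denotes a random variable whose conditional $L^r$ norm is at most $C_r\tau^\kappa$ for every $r<\infty$. Set
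\[
\Delta X=X_{t_{n+1}}-x,\qquad\Delta p=p_{n+1}-p,\qquad\Delta y=y_{n+1}-Y,
\]
\[
\Xi=\int_{P_n}\Gamma_t\sigma(x,s_t)dB_t,\qquad\Xi^q=\int_{P_n}\Gamma^q_t\sigma(x,s_t)dB_t,\qquad
\eta_n=\tau^{3/2}+|\ER\cap P_n|.
\]
The variables $\Lambda^{il}$ and their inverses have bounded moments, and
\[
\Lambda^{il}=1+\int_{P_n}\langle\theta^1(x,s_t,u^{il}_t),\sigma(x,s_t)dB_t\rangle+O(\tau).
\]
Hence, by \eqref{update} and Step 4,
\begin{equation}\label{incr}
(\Delta X,\Delta p,0)=\Xi-\Xi^q+O(\tau),\qquad\E_n\Delta p=0.
\end{equation}
Moreover, observing the trajectory on $P_n$ changes the law of $(i,l)$ by $O(\tau^{1/2})$. Since $v_t$ and $Z_j(t)$ are functions of the history and the trajectory, it follows that
\begin{equation}\label{est1}
\E_n\Big[\Delta y_j+\int_{P_n}\ell_{ij}(X_t,u_t,v_t)dt\Big]
\leq\E_n\int_{P_n\setminus\ER}\big(\gamma_j(t,v_t)-c_j(t)\big)dt+C\eta_n.
\end{equation}
We now prove that
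\begin{equation}\label{est2}
\E_n\Phi_{n+1}\leq\epsilon\tau+C\eta_n.
\end{equation}

By definition $\Phi_{n+1}$ is the maximum, over $\zeta\in\Delta(J)-q$, of the concave function
\[
\Psi(\zeta)=\bar w(t_{n+1},X_{t_{n+1}},p_{n+1},q+\zeta)-\langle q+\zeta,y_{n+1}\rangle.
\]
Let $R(\zeta)$ be the same expression with $\varphi$ in place of $\bar w$. It is defined for all $\zeta$ with zero sum. Write $A[h]=\langle Ah,h\rangle$ and $\hat\zeta=(0,0,\zeta)$. By (b) there is $\kappa>0$, depending only on $w$, such that $\frac12A[\hat\zeta]\leq-\kappa|\zeta|^2$.

Let $\omega=\tau+|\Delta X|+|\Delta p|+|\Delta y|$, so that $\omega=O(\tau^{1/2})$. If $\omega\leq\rho$, then \eqref{rho} gives $\Psi\leq R$ for $|\zeta|\leq\rho$, and so $\Psi(\zeta)\leq-\kappa\rho^2+C\omega$ for $|\zeta|=\rho$. On the other hand $\Psi(0)\geq-C\omega$, because $\bar w(t_n,z)=\langle q,Y\rangle$. When $\omega$ is below a fixed constant, concavity therefore forces the maximum of $\Psi$ into the ball $|\zeta|\leq\rho$, and $\Phi_{n+1}\leq\sup R$. The opposite event has probability at most $C\tau^3$, and $\Phi_{n+1}-R(0)\leq C(1+\omega^2)$ always holds. Thus
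\begin{equation}\label{loc}
\E_n\Phi_{n+1}\leq\E_n\sup R+C\tau^{3/2}.
\end{equation}

We expand the polynomial $\varphi$ at $(t_n,z)$. We have $\langle q+\zeta,Y\rangle=\varphi+\langle D_q\varphi,\zeta\rangle$. By \eqref{Zsum}, we also have $\langle\xi,\Delta X\rangle-\langle q,\Delta y\rangle=\int_{P_n}\langle q,c\rangle dt$. This leaves
\[
R(\zeta)=\tau\partial_t\varphi+\langle D_p\varphi,\Delta p\rangle+\int_{P_n}\langle q,c\rangle dt
+\frac12A[(\Delta X,\Delta p,\zeta)]-\langle\zeta,\Delta y\rangle+O(\tau^2).
\]
Put $\chi=\hat\zeta-\Xi^q$. By \eqref{incr} and \eqref{Zsum},
\[
(\Delta X,\Delta p,\zeta)=\Xi+\chi+O(\tau),\qquad
\langle\zeta,\Delta y\rangle=\langle A\hat\zeta,\Xi\rangle+\langle\zeta,O(\tau)\rangle,
\]
where the remainders do not depend on $\zeta$. The terms $\langle A\chi,\Xi\rangle$ cancel, and we get
\[
\frac12A[(\Delta X,\Delta p,\zeta)]-\langle\zeta,\Delta y\rangle
\leq\frac12A[\Xi]-\langle A\Xi^q,\Xi\rangle-\kappa|\chi|^2+|\chi|\,O(\tau)+O(\tau^{3/2}).
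\]
The supremum of the two terms in $\chi$ is $O(\tau^2)$. Taking expectations, with $a=a(x,s_t)$,
\[
\E_n\sup R\leq\E_n\int_{P_n}\Big(\partial_t\varphi+\langle q,c\rangle+\frac12\tr(\Gamma_ta\Gamma_t^*A)-\tr(\Gamma^q_ta\Gamma_t^*A)\Big)dt+C\tau^{3/2}.
\]
The integrand is bounded. Off $\ER$ it is at most $\epsilon$, by (P2) and \eqref{Fdual}. With \eqref{loc}, this proves \eqref{est2}.

\medskip
\noindent{\it Step 6: conclusion.}
Average over the lottery of type $j$. By \eqref{split} and Step 4, $\E^jY_j\leq\E^j[y_{n,j}+\Phi_n]$. Adding \eqref{est1} and \eqref{est2} and using (P3), we obtain
\[
\E^j\Big[y_{n+1,j}+\Phi_{n+1}+\int_{P_n}\ell_{ij}\,dt\Big]\leq\E^j[y_{n,j}+\Phi_n]+\epsilon\tau+C\,\E^j\eta_n.
\]
When $t_n=T$, Step 4 gives
\[
\E^jg_{ij}(X_T)=\E^jg(X_T,p_n,e_j)\leq\E^j\bar w(T,X_T,p_n,e_j)\leq\E^j[y_{n,j}+\Phi_n].
\]
We sum over the periods and average over $j$ with the weights $q_0$. By \eqref{start}, the cost is at most
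\[
\bar w(t_0,x_0,p_0,q_0)+\epsilon T+o(1)\qquad\mbox{as }\tau\to0.
\]
In the upper case the error is uniform in $\hat\beta$.

It remains to make the lottery finite. Each label is obtained by locating a fresh uniform variable among $I+J$ consecutive subintervals of $[0,1]$. Round these variables down to multiples of $1/M$, and keep all the Borel maps above. As long as the earlier labels are unchanged, the next one changes with probability at most $(I+J)/M$. So the play changes with probability at most $(I+J)T/(\tau M)$, whatever Player II does, and we now have a strategy in the sense of Definition \ref{def:strat}. We let $M\to\infty$, then $\tau\to0$, then $\epsilon\to0$, and recall that $\bar w\leq w$.
\end{proof}

\begin{thm}\label{thm:main}
Let the data be regular and satisfy (A). Then $V^+$ and $V^-$ are continuous on $Q$. The upper value $V^+$ is the unique solution of \eqref{hji} with $H=H^+$, and the lower value $V^-$ is the unique solution of \eqref{hji} with $H=H^-$, in the sense of Definition \ref{def:visc}.
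\end{thm}

\begin{proof}
Let $W^\pm$ be the infimum of the barriers for $H^\pm$. By Proposition \ref{prop:verif}, $V^\pm\leq W^\pm$. In particular $W^\pm$ is bounded from below, so it is a subsolution by Proposition \ref{prop:perron}.

Now exchange the players and change the sign of the costs. Assumption (A) is preserved. The new upper and lower values are $-V^-$ and $-V^+$, and the new Hamiltonians are $-H^-(z,-\xi,-A)$ and $-H^+(z,-\xi,-A)$. The same argument thus gives a supersolution $\widetilde W^\pm\leq V^\pm$ for $H^\pm$. Proposition \ref{prop:comp} yields $W^\pm\leq\widetilde W^\pm$, so the three functions coincide. It also gives uniqueness.
\end{proof}

Recall that Isaacs' condition, as used in \cite{sdgai}, is
\begin{equation}\label{isaacs}
\min_u\max_v\Big\{\langle b,\xi\rangle+\frac12\tr(aA')\Big\}=\max_v\min_u\Big\{\langle b,\xi\rangle+\frac12\tr(aA')\Big\}
\end{equation}
for all $x$, all $\xi$ and all symmetric matrices $A'$ of size $N$. The following condition replaces it.

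\begin{cor}\label{cor:value}
Under (A), the game has a value as soon as $H^+(z,\xi,A)=H^-(z,\xi,A)$ whenever $A_{pp}\geq0$ on $T_p$ and $A_{qq}\leq0$ on $T_q$. This is so in each of the following cases:
\begin{itemize}
\item[(i)] $\theta^1=\theta^2=0$, there is no running cost, and \eqref{isaacs} holds;
\item[(ii)] the game is as in (E3) and $\ell_{ij}=\ell^1_{ij}(x,u)+\ell^2_{ij}(x,v)$;
\item[(iii)] the signal is constant.
\end{itemize}
\end{cor}

\begin{proof}
Definition \ref{def:visc} involves $H$ only at such matrices, so the two problems have the same solution.

In case (i), $F$ depends on the pair only through its signal, and $H^\pm$ are the two sides of \eqref{isaacs} with $A'=A_{xx}$. In case (ii), the signal has the form $(\s^1(u),\s^2(v))$, so the compatible pairs are those of $\MR\times\NR$. Each column of $\Gamma\sigma$ depends on one profile only, hence $F$ is the sum of a function of $\mu$ and a function of $\nu$. In case (iii), $\MR$ and $\NR$ contain all profiles, and all pairs are compatible. For the matrices considered, $F$ is convex in $\mu$ and concave in $\nu$, and the minimax theorem applies.
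\end{proof}

In case (i) the Hamiltonian is that of \cite{sdgai}. The existence of the value asserted there is therefore correct under (A) when no drift is hidden by the noise.

\section{Counterexamples to the original statements of \cite{sdgai}.}\label{sec:ex}

The proofs in this section are direct and do not use Theorem \ref{thm:main}. The games are played on $[0,1]$ and have no running cost. Player I has two equally likely types $i=\pm1$, and Player II has a single type.

\begin{thm}\label{thm:novalue}
There is a uniformly elliptic game in $\R^3$, with coefficients independent of $x$ and smooth regular terminal costs, which satisfies (A) and Isaacs' condition \eqref{isaacs} and has no value. It still has no value if the players may use arbitrary measurable lotteries over pure strategies.
\end{thm}

\begin{proof}
Player I chooses $u=(u^1,u^2)\in\{\pm e_1,\pm e_2\}\subset\R^2$, and Player II chooses $v=(k,r)\in\{1,2\}\times[-1,1]$. The state starts at $0$ and follows
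\[
dX^l=u^ldt+\sigma_l(k)dB^l\quad(l=1,2),\qquad dX^3=r\,dt+dB^3,
\]
where $\sigma_l(k)=1$ if $l=k$, and $\sigma_l(k)=\epsilon:=1/40$ otherwise. The generator is the sum of a term in $u$ and a term in $v$, so \eqref{isaacs} holds. Assumption (A) holds with signal $k$, $b_0=0$, $\theta^1=a^{-1}(u,0)$ and $\theta^2=(0,0,r)$. We first take $g_i(x)=i(x^3-x^1-x^2)$. The cost is then
\[
\E\int_0^1i\,(r_t-u^1_t-u^2_t)\,dt\ \in[-2,2].
\]

\emph{The lower value is at most $-1/3$.} For $h>0$, let Player I play $u_t=i\,e_{k_{t-h}}$, where $k$ is read from the trajectory by Lemma \ref{lem:read} and $k_t=1$ for $t\leq0$. He thus pushes the coordinate which was noisy a moment ago, and $i(u^1_t+u^2_t)=1$.

Fix a pure strategy of Player II. Let $P^\pm$ be the law of $X$ given $i=\pm1$, and let $P^0$ be its law when the drift $u$ is deleted. By Girsanov's theorem the densities $dP^\pm/dP^0$ are bounded in $L^2(P^0)$, uniformly in $h$. Translations are continuous in $L^1$, so the measure of $\{t:k_{t-h}\neq k_t\}$ tends to $0$ with $h$ along each trajectory. Hence its expectation under $P^+$ also tends to $0$. The relative entropy of $P^+$ with respect to $P^-$ up to time $t$ is therefore
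\[
2\,\E^+\int_0^t\sigma_{k_{t'-h}}(k_{t'})^{-2}dt'=2t+o(1),
\]
uniformly in $t$. Pinsker's inequality gives
\begin{equation}\label{pinsker}
\E[i\,r_t]=\frac12\big(\E^+r_t-\E^-r_t\big)\leq\sqrt t+o(1).
\end{equation}
So the upper limit of the cost as $h\to0$ is at most $\frac23-1$. By Fatou's lemma the same is true against any lottery of Player II.

\emph{The upper value is at least $-1/4$.} Let $n$ be a large multiple of $16$. Player II draws $k$ uniformly and independently on each interval of length $1/n$, and adds up the increments of the quiet coordinate:
\[
M_t=2\int_0^tdX^{3-k}=\int_0^t(u^1+u^2)dt'+\int_0^t(-1)^k(u^1-u^2)dt'+2\epsilon\tilde B_t,
\]
where $\tilde B$ is a Brownian motion. Fix a type and a pure strategy of Player I. Once $1/n$ is less than its delay, the contributions of the small intervals to the second integral are orthogonal and bounded by $1/n$. This integral therefore tends to $0$ in $L^2$.

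Cut $[0,1]$ into $16$ equal blocks. On each block after the first, Player II takes for $r$ the projection on $[-1,1]$ of $16$ times the increment of $M$ over the preceding block. He plays $r=0$ on the first block and, to respect a delay, during the first $1/n$ of every block. The integral of $r$ over a block then differs from that of $u^1+u^2$ over the preceding block by at most $\epsilon/2+o(1)$ in $L^1$. Hence
\[
\E\Big|\int_0^1(r_t-u^1_t-u^2_t)dt\Big|\leq\frac{15\epsilon}2+\frac1{16}+o(1)=\frac14+o(1).
\]
Fatou's lemma extends the resulting bound on the cost to any lottery of Player I.

Finally, replace $g_i$ by $i\psi(x^3-x^1-x^2)$, where $\psi$ is smooth, bounded, $1$-Lipschitz and equal to the identity on $[-R,R]$. The second moment of $X_1$ is bounded uniformly in the strategies, so all costs change by at most $C/R$. For $R$ large the two values remain different.
\end{proof}

The mechanism can be seen in \eqref{ham}. The speed at which the belief moves is governed by $\sum_l(\bar u^l_+-\bar u^l_-)^2/\sigma_l(k)^2$, where $\bar u_\pm$ are the mean actions of the two types. This term of $F$ couples the two players, although the dynamics are separated, and \eqref{isaacs} says nothing about it.

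The last example shows that Lemma 2.2 of \cite{sdgai}, whose proof was questioned in \cite{erratum}, is false. It also shows that Theorem \ref{thm:main} can fail if (A2) is violated at some points $x$.

\begin{prop}\label{prop:disc}
There is a game with smooth regular data, satisfying \eqref{isaacs}, (A1) and (A3), for which $V^+$ and $V^-$ are both discontinuous in $x$.
\end{prop}

\begin{proof}
Take $U=V=[-1,1]$, $g_i(x)=i(x^2-x^1)$ and
\[
dX^1=u\,dt+dB^1,\quad dX^2=v\,dt+dB^2,\quad dX^3=u\sin(X^4)\,dt,\quad dX^4=0.
\]
The dynamics are separated. Conditions (A1) and (A3) hold with $\s(u,v)=u$, $\theta^1=0$ and $\theta^2=(0,v,0,0)$, while (A2) fails where $\sin x^4=0$. We start from $x=(0,0,0,\lambda)$.

If $\lambda=0$, then $X^3$ carries no information. Let Player I play $u\equiv i$. The entropy computation leading to \eqref{pinsker} now has no error term, so $V^-\leq V^+\leq-1/3$.

If $0<\lambda<\pi$, Player II reads $u$ from the left derivative of $X^3$. By playing $v_t=u_{t-h}$, and $v_t=0$ for $t\leq h$, he guarantees a cost of at least $-h$. So $V^+\geq V^-\geq0$.

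Truncating $g_i$ as before changes the values by at most $C/R$, uniformly in $\lambda$, and the discontinuity at $\lambda=0$ remains.
\end{proof}

\end{document}
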